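\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The Pinwheel Density Gap Is at Most $(\log m)^{2+o(1)}/m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G(m)$ be the density threshold for schedulability of pinwheel instances whose periods are all at least $m$. Its value is now known for $m\le5$. For large $m$, Fetik has placed the density gap $1-G(m)$ between $(\log m)^{1-o(1)}/m$ and $O((\log m)^3/m)$. We prove that the gap is $O((\log m)^2(\log\log m)^{3/2}/m)$ as $m\to\infty$. The proof uses a narrowing operation, which fixes the times of all jobs together one scale at a time, and a local signing lemma derived from the recent solution of the Koml\'os conjecture.
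\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

A pinwheel instance is a list $A=(a_1,\dots,a_n)$ of job periods. A schedule performs one job per day, forever, so that successive executions of job $i$ are at most $a_i$ days apart. Periods are usually integers, but we apply the same definition to real periods.

The density $D(A)=\sum_i1/a_i$ of a schedulable instance is at most $1$. Let $G(m)$ be the supremum of the numbers $d$ such that every integer instance with periods at least $m$ and density at most $d$ is schedulable. We study how quickly the \emph{density gap} $1-G(m)$ tends to zero.

\subsection{Related Work}

The problem is due to Holte et al.~\cite{holte}. Kawamura \cite{kawamura} proved that $G(1)=\frac56$, and Mishra, Rho and Kleinberg \cite{mrk} proved that $G(4)\ge0.84$. The exact values $G(4)=\frac{17}{20}$ and $G(5)=\frac{13}{15}$ have since been found by Arisan \cite{arisan} and by Fujiwara, Gutowski, Ouchi and Wolff \cite{fgow}. Thus no further improvement is possible at $m=4$.

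For growing $m$, a gap of $O(1/\sqrt m)$ was shown in \cite{perpetual,covering}. Fetik \cite[Theorem 1]{fetik} recently proved that, for large $m$,
\[
c\,\frac{\log m}{m(\log\log\log m)^2}\le 1-G(m)\le C\,\frac{(\log m)^3}{m}.
\]
His upper bound places visits on a circle and adjusts their phases to cancel the low Fourier modes of the counting error. We follow this general plan. Placing visits with random phases and then matching them to days goes back to Kempe, Schulman and Tamuz \cite{kst}.

We also use the method by which Guo, Fang and Lu \cite{gfl} proved the Koml\'os conjecture, in the form given by Karingula and Lovett \cite{kl}. Our way of cutting jobs into pieces is modeled on Lewis weights \cite{cp}, and our potential function is a matrix pessimistic estimator in the sense of Wigderson and Xiao \cite{wx}.

\subsection{Contribution}

We lower the exponent of the logarithm in the upper bound from $3$ to $2+o(1)$. The constants are not computed, so the result gives nothing new for small $m$. Specifically, we

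\begin{enumerate}
\item Show that $G(m)\ge1-C(\log m)^2(\log\log m)^{3/2}/m$ for an absolute constant $C$ and all sufficiently large $m$ (Theorem~\ref{thm:main}).
\item Construct a narrowing operation in which two halves of the jobs take turns correcting each other's rounding errors (Sections~\ref{sec:pieces} and~\ref{sec:narrow}).
\item Prove a signing lemma whose error does not depend on the number of constraints, and which also controls an arbitrary convex potential (Section~\ref{sec:sign}).
\end{enumerate}

\section{An Improved Density Bound for Large $m$}

\subsection{Proof}

Put $u(m)=(\log m)^2(\log\log m)^{3/2}$. Throughout, $m$ is a sufficiently large integer, $\lesssim$ hides an absolute constant, and $\preceq$ is the positive semidefinite order. We begin with two known facts.

\begin{fact}[Folding \cite{kawamura}]\label{fact:fold}
If all periods of $A$ are at least $m$, there is an instance with periods in $[m,2m]$ and density at most $D(A)+1/m$ whose schedulability implies that of $A$.
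\end{fact}

Indeed, while the two largest periods $a\ge b$ exceed $2m$, replace them by one job of period $b/2$, which serves them alternately. Then lower a remaining period above $2m$, if there is one, to $2m$. No step increases the density minus the smallest reciprocal period, and the last of these reciprocals is at most $1/m$.

\begin{fact}[{\cite[Corollary 3.3]{tropp}}, applied repeatedly]\label{fact:tropp}
For a fixed Hermitian matrix $P$ and independent random Hermitian matrices $X_i$,
\[
\E\tr\exp\Bigl(P+\sum_iX_i\Bigr)\le\tr\exp\Bigl(P+\sum_i\log\E e^{X_i}\Bigr).
\]
\end{fact}

The next lemma is proved in Section~\ref{sec:sign}.

\begin{lemma}[Local signing]\label{lem:sign}
Let $H\ge2$. In a Euclidean space, let $e_1,\dots,e_N$ satisfy $\|e_j\|^2\le1/H$ and $\sum_je_je_j^{\mathsf T}\preceq I$, and let $u_1,\dots,u_n$ have norm at most $1$. Let $f:\R^n\to[0,\infty)$ be convex, and let $g$ be a standard Gaussian vector in $\R^n$. Then some $\eps\in\{\pm1\}^n$ satisfies
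\[
\max_j\Bigl|\Bigl\langle e_j,\sum_c\eps_cu_c\Bigr\rangle\Bigr|\lesssim\sqrt{\frac{\log H}{H}}
\qquad\text{and}\qquad f(\eps)\le\E f(100g).
\]
\end{lemma}

Most of the work goes into the following statement about visits at real times. It is proved in Sections~\ref{sec:pieces} and~\ref{sec:narrow}.

\begin{lemma}\label{lem:visits}
There is an absolute constant $C_0$ with the following property. Consider an instance of density $\rho\le1$ that consists of four copies of a list $(a_i)$ of real periods in $[m,2m]$. Each job can be given a periodic multiset of real visit times so that
\begin{enumerate}
\item a job of period $a_i$ has a visit in every interval $(x,x+a_i]$;
\item every interval $I$ of length at most $m$ contains at most $\rho|I|+C_0u(m)$ visits in total.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all sufficiently large $m$, every pinwheel instance with periods at least $m$ and density at most
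\[
1-C\,\frac{(\log m)^2(\log\log m)^{3/2}}{m}
\]
is schedulable.
\end{theorem}

\begin{proof}
Let $U=\lceil C_0u(m)\rceil$ and $m'=m-U$. It suffices to schedule $A$ when $D(A)\le1-(2U+5)/m$.

Apply Fact~\ref{fact:fold}, sort the periods increasingly, and split them into consecutive groups of four, the last possibly smaller. Replace each group by four copies of its smallest period. Each new group after the first has at most the density of the preceding old group, so this adds at most $4/m$ to the density. Now multiply all periods by $m'/m$. Each period drops by at least $U$ and lands in $[m',2m']$, and the density becomes $\rho\le(mD(A)+5)/m'\le1-U/m'$.

Apply Lemma~\ref{lem:visits} with $m'$. An interval $I$ of any length contains at most $\rho|I|+U(|I|/m'+1)\le|I|+U$ visits. List all visits in increasing order as $(p_j)_{j\in\Z}$, and perform visit $j$ on day
\[
t_j=\max_{i\le j}\bigl(\lceil p_i\rceil+j-i\bigr).
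\]
Since $j-i+1\le p_j-p_i+U$, we have $p_j\le t_j\le p_j+U$. The days $t_j$ are strictly increasing. A delay of at most $U$ is covered by the amount by which we shortened the periods, so this is a valid schedule.
\end{proof}

\subsection{Cutting Jobs into Pieces}\label{sec:pieces}

We will fix the visit times over about $\log m$ scales. At scale $\ell$, long \emph{blocks} of visits move by $O(\ell)$, and the resulting error is cancelled by moving short \emph{pieces} by $O(\ell/\log m)$. To allow these moves, we shorten in advance the gaps between blocks and between pieces. Up to powers of $\log\log m$, there will be $(\log m)^2/\ell$ pieces per unit of time. Each scale then loses about $(\log m)/m$ in density.

Let $T=m^2$. We work on the circle $\R/T\Z$. Let $\kappa$ be the power of two in $[\log_2m,2\log_2m)$, and put
\[
r=\lceil20\log_2\log m\rceil,\quad p=2^q=16\kappa,\quad Q=4p,\quad J=C_1\kappa,\quad H=\lceil C_2\kappa^2\sqrt r\,\rceil .
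\]
The constants $C_1,C_2$ are chosen later, and $m$ is large in terms of them. For $k\ge0$ put
\[
\ell_k=2^{-k-2}m,\qquad F_k=100r/\ell_k,\qquad \Lambda_k=\{f\in T^{-1}\Z:|f|\le F_k\},\qquad d_k=|\Lambda_k|.
\]
Let $S\le\kappa$ be the least index with $\ell_S\le1$. We use the scales $1\le k\le S+q$, for which $m\le d_k\le Hd_k\le m^3$ and $\ell_kd_k\lesssim rT$.

For a signed measure $\omega$ on the circle, let
\[
v_k(\omega)=\Bigl(\int e^{-2\pi ifx}\,d\omega(x)\Bigr)_{f\in\Lambda_k},\qquad P_k(\omega)=v_k(\omega)v_k(\omega)^* .
\]
A finite multiset is identified with its counting measure. The entries of $v_k(\omega)$ at $f$ and $-f$ are conjugate. These vectors therefore form a real Euclidean space, which all our matrices preserve.

\subsubsection{Types}

Let $K_0$ be the largest power of two not exceeding $m/2$. A \emph{type} is a sequence of powers of two $K_1\ge\dots\ge K_{S+q}\ge1$ with $K_1\le K_0$. A type gives job $i$ the \emph{nominal times}
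\begin{equation}\label{eq:nominal}
x_0=0,\qquad x_j=x_{j-1}+a_i-g(j),\qquad
g(j)=\sum_{k=1}^{S+q}\Bigl(\frac{2\ell_k}{\kappa}\mathbf 1[K_k\mid j]+40\ell_k\mathbf 1[\kappa K_k\mid j]\Bigr).
\end{equation}
Since $\sum_{k\ge1}\ell_k=m/4$, for $j<j'$ we have
\begin{equation}\label{eq:spacing}
|x_{j'}-x_j|\le10m(j'-j),\qquad x_{j'}-x_j\ge\tfrac m2(j'-j)-10m .
\end{equation}
The job has visits $0,\dots,n$, where $n$ is least with $x_n\ge T+10m$. Thus $m/2\le n\le3m$. We suppress the dependence of $n$, $x_j$ and $K_k$ on $i$.

The letter $K$ always denotes a power of two that is at most $K_0$. An \emph{aligned interval} of length $K$ is a set $\{lK,\dots,(l+1)K-1\}$. The value $g(j)$ depends only on the largest power of two dividing $j$. Hence the nominal times of every aligned interval of length $K$ form a translate of the \emph{shape} $\sigma(K)=\{x_0,\dots,x_{K-1}\}$. The \emph{$k$-pieces} of the job are the $\lfloor n/K_k\rfloor$ aligned intervals of length $K_k$ in $\{0,\dots,n-1\}$.

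Suppose that each $i$ draws its type independently from a distribution $\pi_i$. Define
\begin{align*}
R_{k,K}(y)&=\E\sum_{i:\,K_k=K}\lfloor n/K\rfloor\,P_k(\sigma(K)+y)+\mathbf 1[K=1]\,Hd_k\,P_k(\{y\}),\\
M_k&=\sum_K\frac1T\int_0^TR_{k,K}(y)\,dy,\\
B_{k,K}(x,\alpha)&=I+\sum_{K'\le K}\frac{K'}{K}\cdot\frac1T\int_{x-\alpha Km}^{x+\alpha Km}R_{k,K'}(y)\,dy .
\end{align*}
The last term of $R_{k,K}$ stands for $Hd_k$ dummy points. The matrix $M_k$ accounts for all pieces, and $B_{k,K}$ for the short pieces near $x$. For a signed measure $\omega$, and for a shape $\sigma$ with $K$ points, put
\[
\|\omega\|_k^2=v_k(\omega)^*M_k^{-1}v_k(\omega),\qquad
[\sigma]_k^2=v_k(\sigma)^*B_{k,K}(0,10)^{-1}v_k(\sigma).
\]
Call $\sigma$ \emph{$k$-light} if $\|\sigma\|_k^2\le1/H$ and $[\sigma]_k^2\le1/J$.

The matrix $M_k$ is diagonal, and $M_k\succeq Hd_kI$. So $\|\cdot\|_k$ is translation invariant, and a Fourier multiplier bounded by $\lambda$ scales it by at most $\lambda$. Likewise, $[\sigma]_k$ is unchanged if $\sigma$ and the center of $B_{k,K}$ are translated together.

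\begin{lemma}\label{lem:trace}
For any distributions $\pi_i$, the shape $\{0\}$ is $k$-light, and
\[
\E\sum_i\lfloor n/K_k\rfloor\,\|\sigma(K_k)\|_k^2\le d_k,\qquad
\E\sum_i\lfloor n/K_k\rfloor\,[\sigma(K_k)]_k^2\lesssim\kappa d_k .
\]
\end{lemma}

\begin{proof}
The first sum is $\tr(M_k^{-1}(M_k-Hd_kI))\le d_k$. Also $\|\{0\}\|_k^2\le d_k/(Hd_k)=1/H$.

Fix $K$ and let $B=B_{k,K}(0,1)$. By \eqref{eq:spacing}, every point $x$ contributing to $B$ has $|x|\le11Km$. Expand $e^{-2\pi ifx}$ in powers of $x$ up to degree $O(F_kKm+\kappa)$. This approximates every such $v_k(\{x\})$, within $m^{-20}$ in each coordinate, by a vector in one subspace of dimension $O(F_kKm+\kappa)$. The trace of $B-I$ on the orthogonal complement is then at most $1$. Since $B^{-1}(B-I)$ is bounded by both $I$ and $B-I$,
\[
\tr(B^{-1}(B-I))\lesssim F_kKm+\kappa .
\]
For $|y|\le Km$ we have $B\preceq B_{k,K}(y,10)$, so $[\sigma]_k^2\le\tr(B^{-1}P_k(\sigma+y))$ for a shape with $K$ points. Integrating over these $y$ gives
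\[
\E\sum_{i:\,K_k=K}\lfloor n/K\rfloor[\sigma(K)]_k^2+\mathbf 1[K=1]Hd_k[\{0\}]_k^2
\lesssim\frac{T}{Km}(F_kKm+\kappa)\lesssim d_k+\frac{m\kappa}{K}.
\]
Summing over $K$ proves the second bound. The case $K=1$ gives $[\{0\}]_k^2\lesssim\kappa/H$, which is at most $1/J$ for large $m$.
\end{proof}

\subsubsection{Choosing the Types}

\begin{lemma}\label{lem:types}
There are distributions $\pi_i$ such that:
\begin{enumerate}
\item for every type in their supports, $\sigma(K)$ is $k$-light whenever $K\le K_k$;
\item for every such type, $K_k\le QK_{k+q}$ for $1\le k\le S$;
\item $\E\sum_i\sum_{j=1}^ng(j)\lesssim HrT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix any $\pi=(\pi_i)$. Call a type \emph{acceptable} for job $i$ if it has properties 1 and 2 and, for each $k\ge1$, at least one of the following holds:
\begin{equation}\label{eq:reasons}
K_k=K_{k-1};\qquad k\le S\text{ and }K_k=QK_{k+q};\qquad
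\|\sigma(K_k)\|_k^2\ge\frac1{4H};\qquad[\sigma(K_k)]_k^2\ge\frac1{8J}.
\end{equation}

We construct an acceptable type by defining $K^*_k$ for $k=S+q,\dots,1$ in turn. For $l>k$ let $K_{k,l}=\min(K^*_{k+1},\dots,K^*_l)$. Let $\sigma_k(K)$ be the shape given by \eqref{eq:nominal} when only the scales $l>k$ are kept, with $K_{k,l}$ in place of $K_l$. Let $K_k^*$ be the largest $K$ such that $\sigma_k(K')$ is $k$-light for all $K'\le K$ and, if $k\le S$, such that $K\le QK_{k,k+q}$. It exists because $\{0\}$ is light. Finally put $K_k=\min(K_1^*,\dots,K_k^*)$.

For $l>k$ we have $K_l=\min(K_k,K_{k,l})$. If $0<j<K_k$, then no scale up to $k$ contributes to $g(j)$, and a scale $l>k$ contributes the same with $K_l$ as with $K_{k,l}$. Hence $\sigma(K)=\sigma_k(K)$ for $K\le K_k$. Properties 1 and 2 follow.

Suppose the first two alternatives in \eqref{eq:reasons} fail. Then $K:=K_k=K_k^*$, and $\sigma_k(2K)$ is not light. This shape is the union of $\sigma(K)$ and $\sigma(K)+x$ for some $|x|\le10Km$. The matrix $2B_{k,2K}(0,10)$ dominates both $B_{k,K}(0,10)$ and $B_{k,K}(x,10)$. By the triangle inequality,
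\[
\|\sigma_k(2K)\|_k^2\le4\|\sigma(K)\|_k^2,\qquad[\sigma_k(2K)]_k^2\le8[\sigma(K)]_k^2 .
\]
So one of the last two alternatives holds, and the type is acceptable.

There are finitely many types, and acceptability of each is a closed condition on $\pi$. By Kakutani's fixed point theorem, some $\pi$ is supported on types that are acceptable with respect to $\pi$ itself.

For this $\pi$ let $N_k=\E\sum_i\lfloor n/K_k\rfloor$. Then $N_0\lesssim m$. By \eqref{eq:reasons}, Lemma~\ref{lem:trace} and $J\kappa\le H$,
\[
N_k\le N_{k-1}+\mathbf 1[k\le S]\,N_{k+q}/Q+O(Hd_k).
\]
Therefore $V=\sum_{k\ge1}\ell_kN_k$ satisfies $V\le V/2+V/4+O(\kappa HrT)$. The sum in property 3 is at most $42V/\kappa\lesssim HrT$.
\end{proof}

\subsection{Narrowing Operation}\label{sec:narrow}

\subsubsection{Implementation}

Independently for each $i$, draw a type from the distribution of Lemma~\ref{lem:types} and a uniform offset $z_i\in[0,T)$. All four copies of job $i$ use this type and offset. We call the four copies of the list \emph{teams}. They form two \emph{halves}, each consisting of a \emph{coarse} team and a \emph{fine} team.

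Every visit $v$ has a position $X_v$, initially $z_i+x_j$, and a probability density called its \emph{spread}. The \emph{load} is the measure on the circle obtained by translating each spread by its $X_v$ and adding. There are stages $t=1,\dots,S$, and $\mu_t$ is the load after stage $t$. In each stage one half \emph{moves} and the other \emph{rests}, and the roles alternate.

Let $U[a]$ be the uniform density on $[-a,a]$. For $t\ge1$ and $\ell=\ell_t$, define
\[
\nu_t=U[\tfrac{\ell}{100}]^{*2}*U[\tfrac{\ell}{100r}]^{*r},\qquad
\beta_t=U[\tfrac{\ell}{100p}]^{*p},\qquad w_t=U[\ell]*\nu_t*\beta_t .
\]
The Fourier transform of $U[a]$ has modulus at most $\min(1,1/(2\pi|f|a))$, so
\begin{equation}\label{eq:decay}
|\hat\nu_t(f)|\le2^{-r}\quad(|f|>F_t),\qquad|\hat\beta_t(f)|\le\bigl(F_{t+q}/(6|f|)\bigr)^p .
\end{equation}
For job $i$, let $w_0=U[a_i/2]$, and let $w_{-1}$ be the point mass at $0$. All spreads are initially $w_0$.

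At the start of stage $t$, a resting visit has spread $w_{t-1}$. A moving visit $v$ has as its spread the law of $\Psi_v(Y)$, where $Y$ has law $w_{t-2}*w_{t-1}$ and $\Psi_v$ is an increasing map created in the previous stage. For $t=1$ this map is the identity. Note that $|Y|\le20\ell_t$. Dropping the index $t$ from $\ell,\nu,\beta$, stage $t$ has three steps.

\medskip\noindent\textbf{Step 1: Move.}
A \emph{block} is a nonempty set of the form $\{l\kappa K_t,\dots,(l+1)\kappa K_t-1\}\cap\{0,\dots,n\}$ in a moving job. For each block $c$ we choose a value $y_c$ in the support of $Y$, as described below. Each $v\in c$ moves to $X_v+\Psi_v(y_c)$, and its spread becomes a point mass. This changes the load by the distributional derivative $-\ell\Theta'$, where, in terms of the old positions,
\begin{equation}\label{eq:theta}
\Theta=\frac1\ell\sum_c\E\int_Y^{y_c}\omega_c(z)\,dz,\qquad
\omega_c(z)=\sum_{v\in c}\Psi_v'(z)\,\delta_{X_v+\Psi_v(z)} .
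\end{equation}

\noindent\textbf{Step 2: Solve.}
Let $\mathcal B$ consist of the $t$-pieces of the resting coarse team, at their current positions, and $Hd_t$ equally spaced dummy points. Let $\mathcal B'$ consist of the $(t+q)$-pieces of the resting fine team and $Hd_{t+q}$ equally spaced dummy points. Put
\[
\widehat M=\sum_{b\in\mathcal B}P_t(b),\qquad \widehat M'=\sum_{b\in\mathcal B'}P_{t+q}(b).
\]
The dummies contribute $Hd_tI$ and $Hd_{t+q}I$, respectively. For a signed measure $\omega$ define, linearly in $\omega$,
\begin{align*}
h_b&=v_t(b)^*\widehat M^{-1}v_t(\omega*U[\ell])\quad(b\in\mathcal B),&
\omega_1&=\Bigl(\omega*U[\ell]-\sum_{b\in\mathcal B}h_bb\Bigr)*\nu,\\
h'_b&=v_{t+q}(b)^*(\widehat M')^{-1}v_{t+q}(\omega_1)\quad(b\in\mathcal B'),&
\omega_2&=\omega_1-\sum_{b\in\mathcal B'}h'_bb .
\end{align*}
The measure in parentheses has no frequencies in $\Lambda_t$, and $\omega_2$ has none in $\Lambda_{t+q}$. We apply this with $\omega=\Theta$.

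\medskip\noindent\textbf{Step 3: Smooth and correct.}
Convolve every spread with $w_t$. Then add $\ell h_b(\nu*\beta)'$ to the spread of each visit in a piece $b\in\mathcal B$, and add $\ell h_b'\beta'$ to the spread of each visit in a piece $b\in\mathcal B'$. Nothing is added for the dummies.

\medskip
The added functions have integral zero and are supported in $[-\ell/2,\ell/2]$. On that interval $w_{t-1}*w_t$ is constant and at least $1/(16\ell)$. Let $\theta=c_0/\kappa$ for a small constant $c_0$. We will ensure that
\begin{equation}\label{eq:ratio}
\text{the correction multiplies the spread of $v$ pointwise by a factor in $[1-\theta_v,1+\theta_v]$,}
\end{equation}
where $\theta_v=\theta$ in a coarse team and $\theta_v=\kappa^{-10}$ in a fine team.

Let $\Psi_v$ be the increasing map that carries $w_{t-1}*w_t$ to the corrected spread. It is the identity outside $[-\ell/2,\ell/2]$, and
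\begin{equation}\label{eq:maps}
|\Psi_v'-1|\le2\theta_v,\qquad|\Psi_v(z)-z|\le\theta_v\ell_t .
\end{equation}
Visits share the same map if they lie in one aligned interval of length $K_t$ in a coarse team, or of length $K_{t+q}$ in a fine team. In particular, the pieces used in Step 2 have so far moved rigidly, and are translates of their shapes. No visit moves by more than $\sum_t20\ell_t\le5m$ in total.

It remains to choose the $y_c$. A uniform variable on $[-a,a]$ equals $\sum_{j\ge1}\pm2^{-j}a$ with independent fair signs. Thus $Y$ is a series in independent signs. Its $j$th coefficient is at most a number $\gamma_j$ that does not depend on the job, and $\sum_j\gamma_j\le20\ell$. We proceed in \emph{rounds} $j=1,2,\dots$. Round $j$ fixes the $j$th sign of every block, and $y_c$ is the sum of the resulting series.

\subsubsection{Controlling the Matrices}

At the start of stage $t$ we need
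\begin{equation}\label{eq:gram}
\tfrac12M_k\preceq Hd_kI+\sum_{k\text{-pieces }b\text{ of the team}}P_k(b)\preceq2M_k
\end{equation}
in three cases: the resting coarse team with $k=t$ and with $k=t+q$, and the resting fine team with $k=t+q$.

\begin{lemma}\label{lem:gram}
For suitable constants $c_0$ and $C_1$, the initial sample has the following property with probability $1-o(1)$. Each round has a nonnegative convex function $f$, determined by the past, such that \eqref{eq:gram} holds at the start of stage $t$ whenever all earlier rounds satisfied $f(\eps)\le\E f(100g)$ and all earlier stages satisfied \eqref{eq:ratio}. Here $g$ is a standard Gaussian vector.
\end{lemma}

\begin{proof}
For each $K$, split the circle into arcs $W$ of length between $Km$ and $2Km$, with centers $x_W$. A \emph{test} consists of a stage $t$, one of the three cases above, a length $K$, an arc $W$ for that length, and a sign $s=\pm1$. There are at most $m^2$ tests. The pieces of a test are the $k$-pieces of its team that have length $K$ and whose first visit was initially in $W$. By \eqref{eq:spacing}, each job supplies at most $n_0=O(1)$ of them.

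Let $B_W=B_{k,K}(x_W,16)$, let $\eta\le1/4$ be a small constant, and put
\[
Z_b=\eta J\,B_W^{-1/2}P_k(b)B_W^{-1/2},
\]
with $b$ at its position at the start of stage $t$. The first visit of $b$ is always at a point $y$ within $6Km$ of $x_W$, so $B_W\succeq B_{k,K}(y,10)$. Lightness gives $0\preceq Z_b\preceq\eta I$ for every possible position.

At any moment, let $\E_b$ denote expectation under the forecast that all unchosen signs are independent and fair, and that all maps not yet created are the identity. Let $\bar Z$ be the mean, over types and offsets, of the initial value of $\sum_b\E_bZ_b$. Since the offsets are uniform, the definition of $B_W$ gives $0\preceq\bar Z\preceq\eta JI$. Define
\[
\phi_b=\bigl(\E_b[(I+sZ_b)^{-1}]\bigr)^{-1}-I,\qquad
\Phi=\sum_{\text{tests}}\tr\exp\Bigl(\xi_0s\bar Z-\xi\sum_b\phi_b\Bigr).
\]
Here $\xi_0=1/(20000n_0)$, and $\xi=\xi_0(1-2s\theta)^{-t'}$ once $t'$ stages are complete. As $S\theta\le c_0$, we have $\xi=\xi_0(1+O(c_0))\in[\xi_0/2,2\xi_0]$. We bound $\Phi$ initially and then show that it never increases. Recall that $\tr\exp$ is convex and monotone.

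\emph{Initially.} From $(I+sZ_b)^{-1}\preceq I-(s-2\eta)Z_b$ we get $\phi_b\succeq(s-2\eta)\E_bZ_b$. Let $X_i$ be the sum of $\E_bZ_b$ over the pieces that job $i$ supplies to the test. These matrices are independent, and $0\preceq X_i\preceq n_0\eta I$. For $|\lambda|\le2\xi_0$ it follows that $\log\E e^{\lambda X_i}\preceq(\lambda+\lambda^2n_0\eta)\E X_i$. By Fact~\ref{fact:tropp}, each test contributes at most $d_ke^{O(\eta^2J)}$ in expectation. By Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:phi}
\log\Phi\le6\log m+O(\eta^2J).
\end{equation}

\emph{In a round.} A piece of a future test that is moving lies in one block $c$. Write the two possible new values of $I+\phi_b$ as $N_b+\eps_c\Delta_b$. The old value is their harmonic mean, which is $N_b-\Delta_bN_b^{-1}\Delta_b$. Since $N_b\preceq2I$,
\[
\phi_b^{\rm new}\succeq\phi_b+\tfrac12\Delta_b^2+\eps_c\Delta_b .
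\]
For all other pieces put $\Delta_b=0$. Within a test, let $P$ be the old exponent and let $D_c=\sum_{b\subseteq c}\Delta_b$, so that $D_c^2\preceq n_0\sum_{b\subseteq c}\Delta_b^2$. The new potential is at most the convex function
\[
f(\eps)=\sum_{\text{tests}}\tr\exp\Bigl(P-\frac\xi2\sum_b\Delta_b^2-\xi\sum_c\eps_cD_c\Bigr).
\]
We have $\log\E e^{-100\xi g_cD_c}=5000\xi^2D_c^2$ and $10^4n_0\xi\le1$. Fact~\ref{fact:tropp} therefore shows that $\E f(100g)$ is at most the old potential. So no round increases $\Phi$. By continuity, neither does the limit of the rounds of a stage.

\emph{When maps are created.} Put $\Gamma=\E_b[Z_b(I+sZ_b)^{-1}]$. Then $0\preceq\Gamma\preceq I/3$ and $\phi_b=(I-s\Gamma)^{-1}-I$. By \eqref{eq:ratio}, the forecast law of the position of $b$ changes by a factor within $1\pm\theta$. So the new $\Gamma$ lies between $(1-\theta)\Gamma$ and $(1+\theta)\Gamma$, and
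\[
\phi_b^{\rm new}\succeq\bigl(I-s(1-s\theta)\Gamma\bigr)^{-1}-I\succeq(1-2s\theta)\phi_b .
\]
The last inequality is a scalar inequality for the eigenvalues of $\Gamma$. The update of $\xi$ cancels the factor $1-2s\theta$.

\emph{At the start of stage $t$.} For a test of this stage we now have $\phi_b=sZ_b$. Applying \eqref{eq:phi} with both signs gives
\[
\frac1{\eta J}\Bigl\|\sum_bZ_b-\bar Z\Bigr\|\lesssim\frac1{\eta C_1}+\eta+c_0=:\zeta .
\]
Undo the conjugation by $B_W^{-1/2}$ and sum over $K$ and $W$. The means add up to $M_k-Hd_kI$, because the offsets are uniform. The total error lies between $\pm O(\zeta)\sum_{K,W}B_W$.

Finally, $\sum_{K,W}B_W\preceq O(1)M_k$. Indeed, for each $K$ the intervals of integration cover the circle $O(1)$ times, $\sum_{K\ge K'}K'/K\le2$, and there are at most $2m\le Hd_k$ identity terms. Taking $\eta$ and $c_0$ small, and then $C_1$ large, proves \eqref{eq:gram}.
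\end{proof}

\subsubsection{Controlling the Corrections}

\begin{lemma}\label{lem:correct}
Suppose the stages before $t$ satisfied \eqref{eq:ratio}, and \eqref{eq:gram} holds at the start of stage $t$. The signs of stage $t$ can be chosen so that $f(\eps)\le\E f(100g)$ in every round and
\begin{equation}\label{eq:h}
|h_b|\lesssim\frac1{C_2\kappa}\quad(b\in\mathcal B),\qquad
|h_b'|\lesssim\frac{2^{-r}Q}{C_2\kappa}\quad(b\in\mathcal B').
\end{equation}
For $C_2$ large enough, stage $t$ then satisfies \eqref{eq:ratio}.
\end{lemma}

\begin{proof}
Define the linear map
\[
\mathcal L\omega=\widehat M^{-1/2}v_t(\omega*U[\ell])\ \oplus\ \frac{2^r}Q(\widehat M')^{-1/2}v_{t+q}(\omega_1).
\]
Let $e_b=\widehat M^{-1/2}v_t(b)\oplus0$ for $b\in\mathcal B$, and $e_b=0\oplus(\widehat M')^{-1/2}v_{t+q}(b)$ for $b\in\mathcal B'$. Then
\[
\sum_be_be_b^*=I,\qquad h_b=\langle e_b,\mathcal L\omega\rangle,\qquad h_b'=2^{-r}Q\langle e_b,\mathcal L\omega\rangle .
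\]
By lightness and \eqref{eq:gram}, $\|e_b\|^2\le2/H$.

We first show that
\begin{equation}\label{eq:L}
\|\mathcal L\omega\|\lesssim\|\omega\|_t+\|\omega\|_{t+q}/Q .
\end{equation}
The first component has squared norm $\sum_{b\in\mathcal B}h_b^2\le2\|\omega\|_t^2$. For the second we need
\[
\Bigl\|\sum_{b\in\mathcal B}h_bb\Bigr\|_{t+q}^2\lesssim Q\sum_{b\in\mathcal B}h_b^2 .
\]
Each $t$-piece consists of at most $Q$ pieces of scale $t+q$. So for the real pieces this follows from the upper bound in \eqref{eq:gram} for the coarse team and $k=t+q$. For the dummies, discrete Parseval gives $\|v_{t+q}(\sum h_bb)\|^2\le(Hd_t+d_{t+q})\sum h_b^2$, and $M_{t+q}\succeq Hd_{t+q}I$. Now \eqref{eq:decay} gives $\|\omega_1\|_{t+q}\lesssim2^{-r}(\|\omega\|_{t+q}+\sqrt Q\,\|\omega\|_t)$, which proves \eqref{eq:L}.

Next we bound the measure $\omega_c(z)$ of \eqref{eq:theta}. A block is a disjoint union of at most $2\kappa$ aligned intervals $I$ of length at most $K_t$. Each $I$ is a disjoint union of at most $Q$ aligned intervals $I'$ of length at most $K_{t+q}$. On each $I'$, the measure $\omega_c(z)$ is a translate of a shape that is both $t$-light and $(t+q)$-light, multiplied by a number in $[0,2]$. Hence $\|\omega_c(z)\|_{t+q}\lesssim\kappa Q/\sqrt H$.

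In a coarse team, each whole interval $I$ moves rigidly, so it contributes at most $2/\sqrt H$ to $\|\omega_c(z)\|_t$. In a fine team, only maps created after stage $t-q$ can vary on $I$. By \eqref{eq:maps}, the intervals $I'$ are therefore within $\kappa^{-10}p\ell$ of their places in a single translate of the shape of $I$, and their coefficients are $1+O(\kappa^{-10})$. Restoring one of them changes its Fourier coefficients on $\Lambda_t$ by a relative amount $O(\kappa^{-10}p\ell F_t)=O(\kappa^{-10}pr)$. So $I$ contributes at most $(1+O(Q\kappa^{-10}pr))/\sqrt H\le2/\sqrt H$ here too. By \eqref{eq:L},
\[
\|\mathcal L\omega_c(z)\|\lesssim\kappa/\sqrt H .
\]

Condition on the first $j-1$ signs chosen for block $c$. Let $u_{c,j}$ be half the difference between the expectations of $\ell^{-1}\int_0^Y\omega_c(z)\,dz$ for the two values of the $j$th sign. Changing that sign changes $Y$ by at most $2\gamma_j$. Thus
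\[
\Theta=\sum_j\sum_c\eps_{c,j}u_{c,j},\qquad\|\mathcal Lu_{c,j}\|\lesssim\frac{\gamma_j}\ell\cdot\frac\kappa{\sqrt H}.
\]
In round $j$, apply Lemma~\ref{lem:sign} with parameter $H/2$ to the vectors $e_b$, the rescaled vectors $\mathcal Lu_{c,j}$, and the function $f$ of that round. Summing over the rounds gives
\[
|\langle e_b,\mathcal L\Theta\rangle|\lesssim\frac{\kappa\sqrt{\log H}}H\le\frac1{C_2\kappa},
\]
because $\log H\le r$. This is \eqref{eq:h}.

Finally, $\|(\nu*\beta)'\|_\infty\lesssim\ell^{-2}$ and $\|\beta'\|_\infty\lesssim p^2\ell^{-2}$. The relative corrections are therefore $O(|h_b|)$ and $O(p^2|h_b'|)$. The first is at most $\theta$ if $C_2$ is large. The second is at most $\kappa^{-10}$, since $2^{-r}\le(\log m)^{-20}$.
\end{proof}

\subsubsection{Counting the Visits}

\begin{proof}[Proof of Lemma~\ref{lem:visits}]
By \eqref{eq:nominal} and telescoping, the initial load of one copy of job $i$ is the constant density $1/a_i$ plus a nonnegative excess. The excess is a sum of densities $1/a_i$ on intervals: one of length $g(j)$ for each $j$, and one of length at most $14m$ where the job wraps around the circle.

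Fix an arc of length $m$. The excess masses that different $i$ give it are independent, and each is $O(1)$ by \eqref{eq:spacing}. Their sum has mean $O(Hr)$, by property 3 of Lemma~\ref{lem:types}. Apply Chernoff's bound to $m$ arcs that partition the circle. With probability $1-o(1)$,
\begin{equation}\label{eq:load}
\mu_0(I)\le\rho|I|+O(Hr)\qquad\text{for every arc with }|I|\le2m .
\end{equation}
Fix a sample for which both \eqref{eq:load} and Lemma~\ref{lem:gram} hold. Applying Lemmas~\ref{lem:gram} and~\ref{lem:correct} alternately, we complete all $S$ stages.

Steps 1--3 give $\mu_t=\mu_{t-1}*w_t-E_t'$, where
\[
E_t=\ell\Bigl(\Theta_2*\beta+\sum_{\text{dummy }b\in\mathcal B}h_b\,b*\nu*\beta+\sum_{\text{dummy }b\in\mathcal B'}h_b'\,b*\beta\Bigr).
\]
We bound the three contributions to $\|E_t\|_\infty$.
\begin{itemize}
\item The measure $\Theta_2$ has total variation at most $m^4$ and no frequencies in $\Lambda_{t+q}$. By \eqref{eq:decay} and Fourier inversion, the first is $O(\ell m^4F_{t+q}6^{-p})=o(1)$.
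\item An interval of length $\ell$ contains $O(Hr)$ dummies of $\mathcal B$, and $\|\nu*\beta\|_\infty\lesssim1/\ell$. By \eqref{eq:h}, the second is $O(Hr/\kappa)$.
\item Such an interval contains $O(Hrp)$ dummies of $\mathcal B'$, and $\|\beta\|_\infty\lesssim p/\ell$. By \eqref{eq:h}, the third is $o(1)$.
\end{itemize}
Convolution with a probability density preserves the bound \eqref{eq:load}, and $E_t'$ adds at most $2\|E_t\|_\infty$ to it. Since $S\le\kappa$, the bound also holds for $\mu_S$, with a larger constant. The final spreads are supported in $[-4,4]$. So an arc $I$ of length at most $m$ contains at most $\rho|I|+O(Hr)$ final positions. As $Hr=O(u(m))$, this is assertion 2.

For assertion 1, compare the displacements of visits $j-1$ and $j$ in a stage $t$ in which their job moves. If $\kappa K_t\mid j$, they differ by at most $40\ell_t$. Otherwise the two visits use the same $y_c$. Let $k=t-1$ for a coarse team and $k=t-1+q$ for a fine team. The two maps agree unless $t\ge2$ and $K_k\mid j$, and in that case they differ by at most $2\ell_k/\kappa$, by \eqref{eq:maps}.

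The total difference over all stages is thus at most $g(j)$, so the final positions satisfy $X_j-X_{j-1}\le a_i$. Also $X_n-X_0\ge x_n-10m\ge T$. Repeating $X_0,\dots,X_n$ with period $T$ gives a sequence from $-\infty$ to $\infty$ that never advances by more than $a_i$. This is assertion 1.
\end{proof}

\section{A Local Signing Lemma}\label{sec:sign}

Banaszczyk's theorem \cite{ban} gives the first bound of Lemma~\ref{lem:sign} with $\log N$ in place of $\log H$. In our application $N$ is polynomial in $m$, while $H$ is polylogarithmic. We obtain the stronger bound from two known facts.

\begin{fact}[{\cite[Lemma 1.4]{kl}}]\label{fact:kl}
Let $P$ be a finitely supported probability distribution on $\R^d$ with mean zero. Suppose that translating $P$ by any one of $6v_1,\dots,6v_n$ changes it by at most $1/3$ in total variation distance. Then some signed sum $\sum_i\eps_iv_i$ lies in the convex hull of the support of $P$.
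\end{fact}

As in \cite{kl}, this extends to densities. Suppose $P$ has an even density supported in a compact convex set, and the distances are at most $1/4$. Replace the $v_i$ by nearby rational vectors, and round $P$ to a fine grid containing them. Rounding preserves symmetry and does not increase the distances. So signed sums come arbitrarily close to the convex set. There are finitely many of them, so one lies in it.

\begin{fact}[Khatri--\v Sid\'ak \cite{khatri,sidak}]\label{fact:sidak}
A probability density proportional to the standard Gaussian density times an even log-concave function gives each slab $\{|\langle b,x\rangle|\le\tau\}$ at least its Gaussian probability.
\end{fact}

Bounding the effect of a translation by Fisher information follows \cite{sv,gfl}. A replica argument was combined with the signing theorem of \cite{gfl} by Akbas and Sra \cite{as}.

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
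By projecting the $u_c$, we may assume that the $e_j$ span the space. Put $b_j=\sqrt H\,e_j$ and $\tau=2+2\sqrt{\log H}$. Define
\[
\chi(y)=\begin{cases}1,&|y|\le\tau,\\ \cos^4(|y|-\tau),&\tau<|y|<\tau+\pi/2,\\ 0,&\text{otherwise.}\end{cases}
\]
This function is even and log-concave, and has a Lipschitz derivative. Let $\varrho$ be the probability density proportional to $e^{-\|x\|^2/2}\prod_j\chi(\langle b_j,x\rangle)$. It is supported on the polytope
\[
\mathcal K=\{x:|\langle b_j,x\rangle|\le\tau+\pi/2\text{ for all }j\}.
\]

For a vector $v$, the identity $\int\partial_v^2\varrho=0$ gives
\[
\E_\varrho(\partial_v\log\varrho)^2=-\E_\varrho\,\partial_v^2\log\varrho
=\|v\|^2+\sum_j\langle b_j,v\rangle^2\,\E_\varrho\bigl[(-\log\chi)''(\langle b_j,x\rangle)\bigr].
\]
The function $\chi\cdot(-\log\chi)''$ is at most $4$ and vanishes on $(-\tau,\tau)$. Let $p_j$ be the probability of $|\langle b_j,x\rangle|>\tau$ when the $j$th factor is omitted from $\varrho$. By Fact~\ref{fact:sidak} and $\|b_j\|\le1$, we have $p_j\le2e^{-\tau^2/2}\le1/(2H)$. The $j$th expectation above is thus at most $4p_j/(1-p_j)\le4/H$. Since $\sum_j\langle b_j,v\rangle^2\le H\|v\|^2$, the whole expression is at most $5\|v\|^2$. By Cauchy--Schwarz, translation by $v$ changes $\varrho$ by at most $\frac12\int|\partial_v\varrho|\le2\|v\|$ in total variation.

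We may assume that $\E f(100g)$ is finite. Fix $\delta>0$ and a large integer $L$. Let $\Omega$ be the set of $(g^1,\dots,g^L)\in(\R^n)^L$ that lie in a large closed ball about the origin and satisfy
\[
\frac1L\sum_{l=1}^Lf(100sg^l)\le\E f(100g)+\delta\qquad\text{for both }s=\pm1 .
\]
This set is compact, convex and symmetric. By the law of large numbers, we can arrange that its Gaussian measure is at least $0.95$.

Let $P$ be the product of $L$ copies of $\varrho$ and the Gaussian measure conditioned on $\Omega$. For each pair $(c,l)$, let $v_{c,l}$ have component $u_c/100$ in the $l$th copy of the space, component $1/100$ in coordinate $c$ of $g^l$, and zero elsewhere. Translation by $6v_{c,l}$ changes $\varrho$ by at most $0.12$ and the unconditioned Gaussian by at most $0.03$. Conditioning adds at most $0.1$. The total is at most $1/4$.

By the extension of Fact~\ref{fact:kl}, there are sign vectors $\eps^1,\dots,\eps^L$ such that $\sum_c\eps^l_cu_c\in100\mathcal K$ for every $l$, and $(\eps^1,\dots,\eps^L)\in100\Omega$. Each of them satisfies
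\[
\max_j\Bigl|\Bigl\langle e_j,\sum_c\eps^l_cu_c\Bigr\rangle\Bigr|\le\frac{100(\tau+\pi/2)}{\sqrt H},
\]
and at least one has $f(\eps^l)\le\E f(100g)+\delta$. There are finitely many sign vectors, so we may let $\delta\to0$.
\end{proof}

\section{Conclusion}

Together with Fetik's lower bound, Theorem~\ref{thm:main} shows that
\[
\frac{(\log m)^{1-o(1)}}m\le1-G(m)\le\frac{(\log m)^{2+o(1)}}m .
\]
The correct exponent remains open. One logarithm in our bound counts the scales. The other is about $\sqrt H$, where $H$ contains one logarithm for the possible piece lengths and one for matrix concentration.

Fetik's bound comes with a polynomial-time algorithm, whereas we prove only existence. It would be useful to make the narrowing operation efficient, and to obtain good explicit bounds for moderate values of $m$.

\begin{thebibliography}{99}

\bibitem{as} E. Akbas and S. Sra, \emph{Boolean small-ball inequalities for discrepancy theory}, arXiv:2609.20785, 2026.

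\bibitem{arisan} Arisan, \emph{Kawamura's pinwheel density conjecture holds for smallest period at most five and fails from six}, as cited in \cite{fetik,fgow}.

\bibitem{ban} W. Banaszczyk, \emph{Balancing vectors and Gaussian measures of $n$-dimensional convex bodies}, Random Structures Algorithms, 12 (1998), pp. 351--360.

\bibitem{cp} M. B. Cohen and R. Peng, \emph{$\ell_p$ row sampling by Lewis weights}, STOC 2015.

\bibitem{fetik} F. Fetik, \emph{Pinwheel density for large minimum periods and Bamboo Garden Trimming}, arXiv:2612.50834, 2026.

\bibitem{fgow} H. Fujiwara, G. Gutowski, K. Ouchi, and A. Wolff, \emph{A simple computer-assisted proof of sharp density bounds for real-period pinwheel scheduling}, arXiv:2611.10624, 2026.

\bibitem{perpetual} L. G\c{a}sieniec, T. Jurdzi\'nski, R. Klasing, C. Levcopoulos, A. Lingas, J. Min, and T. Radzik, \emph{Perpetual maintenance of machines with different urgency requirements}, J. Comput. System Sci., 139 (2024), 103476.

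\bibitem{gfl} S. Guo, E. X. Fang, and J. Lu, \emph{Vector balancing via directional total variation}, arXiv:2609.11189, 2026.

\bibitem{holte} R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel, \emph{The pinwheel: a real-time scheduling problem}, HICSS 1989, vol. 2, pp. 693--702.

\bibitem{kl} S. R. Karingula and S. Lovett, \emph{An elementary proof of the Koml\'os conjecture}, arXiv:2609.20979, 2026.

\bibitem{kawamura} A. Kawamura, \emph{Proof of the density threshold conjecture for pinwheel scheduling}, STOC 2024, pp. 1816--1819.

\bibitem{covering} A. Kawamura, Y. Kobayashi, and Y. Kusano, \emph{Pinwheel covering}, Algorithms and Complexity, Springer, 2025, pp. 185--199.

\bibitem{kst} D. Kempe, L. J. Schulman, and O. Tamuz, \emph{Quasi-regular sequences and optimal schedules for security games}, SODA 2018.

\bibitem{khatri} C. G. Khatri, \emph{On certain inequalities for normal distributions and their applications to simultaneous confidence bounds}, Ann. Math. Statist., 38 (1967), pp. 1853--1867.

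\bibitem{mrk} A. Mishra, P. Rho, and R. Kleinberg, \emph{Improving pinwheel density bounds for small minimums}, arXiv:2508.18422, 2025.

\bibitem{sidak} Z. \v Sid\'ak, \emph{Rectangular confidence regions for the means of multivariate normal distributions}, J. Amer. Statist. Assoc., 62 (1967), pp. 626--633.

\bibitem{sv} G. Smirnov and R. Vershynin, \emph{Discrepancy and Fisher information}, arXiv:2605.13107, 2026.

\bibitem{tropp} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012), pp. 389--434.

\bibitem{wx} A. Wigderson and D. Xiao, \emph{Derandomizing the Ahlswede--Winter matrix-valued Chernoff bound using pessimistic estimators, and applications}, Theory Comput., 4 (2008), pp. 53--76.

\end{thebibliography}

\end{document}
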